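\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{When Do Dynamics Bypass the Noisy Parity Barrier?\\ Relaxation Time and a Computational Phase Transition\\ for Learning Markov Random Fields}
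\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning an order $k$ Markov random field (MRF) on $n$ spins from independent samples is believed to require time $n^{\Omega(k)}$. Gaitonde, Moitra, and Mossel showed that a trajectory of Glauber dynamics removes this barrier for models of bounded degree. We determine the power of a trajectory for the standard general class of MRFs, which have bounded $\ell_1$ width and arbitrary degree. The answer is that the dimension is replaced by the \emph{relaxation time} $\tau$ of the chain, measured in updates per site.

We give an algorithm that learns every such model from one trajectory in time $(k\tau)^{O(k)}\poly(n/\eps)$. Conversely, under the standard conjecture that random juntas are pseudorandom, time $\tau^{\Omega(k)}$ is necessary whenever $\tau\le n$ is a fixed power of $n$. The hard models mix in polynomial time from every initial state, and their Dobrushin norm exceeds $1$ by an arbitrarily small constant. Learning from dynamics therefore has a sharp computational phase transition: it is fixed-parameter tractable in $k$ when the Dobrushin norm is below $1$, and it requires time $n^{\Omega(k)}$ above $1$. For models that are allowed to mix slowly, we obtain the same threshold from the hardness of sparse parity with noise.
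\end{abstract}

\section{Introduction}

A Markov random field of order $k$ is a distribution $\mu(x)\propto\exp(\psi(x))$ on $\{\pm1\}^n$ whose Hamiltonian $\psi$ is a polynomial of degree $k$. The standard assumption for learning such a model is \emph{bounded width}, meaning that the monomials containing any one spin have bounded total weight. The dependency graph may be complete. Klivans and Meka~\cite{KM17} learn every such model from independent samples in time $n^{O(k)}$, at every temperature. The exponent is believed to be necessary, again at every temperature, because a single monomial of $\psi$ can encode sparse parity with noise (SPN)~\cite{BGS14,KM17}.

Gaitonde, Moitra, and Mossel~\cite{GMM25a} discovered that this barrier depends on how the data are collected. Their learner watches the \emph{Glauber dynamics}, in which each spin is repeatedly resampled given the others. For dependency graphs of degree $d$, it recovers the graph in time $O(n^2\log n)$ and then estimates the parameters. The hidden constant is polynomial in $d^k$, so for dense models the bound is again $n^{\Theta(k)}$.

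This leaves the scope of the phenomenon open. Is the $n^{\Omega(k)}$ barrier only an artifact of independent sampling? There is a good reason to suspect so. A trajectory shows how the system responds to single flips, which resembles access to membership queries, and polynomials of bounded $\ell_1$ norm are easy to learn from queries~\cite{KM93}. To our knowledge, no superpolynomial computational lower bound was known for learning bounded-width models from a fully observed trajectory. We answer the question with an algorithm and a matching conditional lower bound:

\begin{quote}
\emph{A trajectory replaces the dimension $n$ in the $n^{\Theta(k)}$ barrier by the relaxation time of the chain, and in the worst case it does no more than that.}
\end{quote}

\subsection{Our Results}

Write $\psi=\sum_S\widehat\psi(S)x^S$. The \emph{width} and the \emph{Dobrushin norm} of $\psi$ are
\[
\lambda(\psi)=\max_i\sum_{S\ni i}|\widehat\psi(S)|,\qquad
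\beta(\psi)=\max_i\sum_{S\ni i}(|S|-1)\,|\widehat\psi(S)|.
\]
Each site updates at rate one, and the relaxation time $\trel$ is the inverse spectral gap. Thus $\trel=1$ for independent spins, and $\trel\le 1/(1-\beta(\psi))$ when $\beta(\psi)<1$.

A dense model can have $n^{\Theta(k)}$ tiny coefficients, so we do not ask the learner to list them. We ask for a function $\phi$ with $\Var_\mu(\psi-\phi)\le\eps$, that is, for the log-density up to normalization. Sampling monomials in proportion to their weights shows that there is always such a $\phi$ with $O(n^2\lambda^2/\eps)$ terms.

\begin{theorem}[Theorem~\ref{thm:upper}, informal]\label{thm:intro-upper}
Every MRF of order $k$, width $\lambda$, and relaxation time at most $\tau$ can be learned from one Glauber trajectory with an arbitrary initial state in time
\[
(k\tau)^{O(k)}\cdot\poly(ne^\lambda/\eps).
\]
The degree of the polynomial is an absolute constant.
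\end{theorem}

The theorem makes no assumption on the degree, the number of monomials, or the smallest coefficient. Its output is a sparse Hamiltonian of order $k$ that also approximates every conditional law and yields a sampler for $\mu$. For bounded width, the running time is polynomial even when $\tau$ is polylogarithmic and $k=O(\log n/\log\log n)$.

Our second result shows that the dependence on $\tau$ is optimal up to the constant in the exponent. It assumes that some $k$-junta on $m$ variables cannot be distinguished from a random function, using uniform examples, in time $m^{o(k)}$ (Assumption~\ref{as:junta}).

\begin{theorem}[Theorem~\ref{thm:lower}, informal]\label{thm:intro-lower}
Assume that juntas are pseudorandom. Fix $\eta>0$ and $0<\xi\le1$, and let $\tau=n^\xi$. Learning MRFs of order $k$ with $\lambda(\psi),\beta(\psi)\le1+\eta$ and $\trel\le\tau$ from Glauber dynamics requires time $\tau^{\Omega(k)}$. This holds for an accuracy $\eps$ independent of $n$, and even if the learner also receives independent samples.
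\end{theorem}

These models mix in polynomial time, and a trajectory of polynomial length determines them statistically (Remark~\ref{rem:stat}). The obstruction is purely computational, and it already applies to predicting one spin from the others. Together the two theorems locate a threshold.

\begin{corollary}[Computational phase transition]\label{cor:transition}
Fix $\eta>0$, and consider learning MRFs of order $k$ and width at most $2$ from Glauber dynamics.
\begin{enumerate}
\item If $\beta(\psi)\le1-\eta$, then time $(k/\eta)^{O(k)}\poly(n/\eps)$ suffices.
\item If $\beta(\psi)\le1+\eta$, then time $n^{\Omega(k)}$ is necessary, assuming that juntas are pseudorandom. This remains true under the promise that the chain mixes in polynomial time.
\end{enumerate}
\end{corollary}

Without the promise of rapid mixing, the second part follows from the hardness of SPN itself, even for a learner that can restart the chain from fresh samples of $\mu$ (Theorem~\ref{thm:spn}). The transition is specific to dynamics, since learning from independent samples is SPN-hard on both sides of it.

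\subsection{Other Related Work}

\noindent\textbf{Learning MRFs.} Efficient learning from independent samples does not require correlation decay~\cite{Bre15,KM17,HKM17}. Koehler, Heckett, and Risteski~\cite{KHR23} relate functional inequalities to the \emph{statistical} efficiency of score matching and pseudolikelihood. Here the Poincar\'e constant controls the \emph{computational} cost. Risteski and Vuong~\cite{RV26} prove a computational phase transition for learning to sample from Ising models. Their hard models are pairwise, so the parameters are easy to learn and the difficulty lies in sampling. In Theorem~\ref{thm:intro-lower} the chain mixes rapidly and the difficulty lies in finding the Hamiltonian.

\medskip
\noindent\textbf{Learning from Dynamics.} The observation model is due to Bresler, Gamarnik, and Shah~\cite{BGS18}. Later work treats logistic regression~\cite{GM24}, Ising models observed only through their flips~\cite{GMM25b}, and Gaussian models~\cite{SWMM26}. The closest work is~\cite{GMM25a}. It needs no mixing assumption and recovers the graph exactly, so it remains the stronger result for sparse models with non-negligible coefficients.

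For supervised learning from the uniform random walk, the bounded sieve of Bshouty, Mossel, O'Donnell, and Servedio~\cite{BMOS05} finds all large Fourier coefficients of low degree; see also~\cite{AM08,CMM26}. Our algorithm extends that sieve to an unknown distribution with a spectral gap, where no explicit orthogonal basis is available. Kanade and Mossel~\cite{KaM15} proposed learning through the spectrum of the Glauber dynamics. Chandrasekaran, Gaitonde, Moitra, and Vasilyan~\cite{CGMV26} prove low-degree approximation theorems under a Poincar\'e inequality for all pinnings. Their algorithms use independent samples and take time $n^{O(r)}$ at degree $r$.

\section{Technical Overview}

\noindent\textbf{A Sieve Without a Fourier Basis.} Fitting $\psi$ is a convex problem in $n^{\Theta(k)}$ variables. To solve it by coordinate descent, we must find a monomial $x^S$ that correlates under $\mu$ with a given residual $R$. Let $E_j$ be the operator that resamples site $j$, and let $\cL=\sum_j(I-E_j)$. Resampling a site outside $S$ does not change $x^S$. Hence, for $R$ of mean zero,
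\[
\langle R,x^S\rangle=\sum_{j\in S}\langle D_jR,\,x^{S\setminus j}\rangle,\qquad D_j=x_j(I-E_j)\cL^{-1}.
\]
This is a form of the semigroup covariance representation (compare~\cite{HS94}). It removes one index from $S$. The Poincar\'e inequality gives $\sum_j\|D_jR\|^2\le\tau\|R\|^2$, so after $k$ steps the total squared norm over all $n^k$ branches is at most $\tau^k\|R\|^2$. Only a few branches can be large, and we find them one level at a time.

The trajectory is used to estimate these norms. By reversibility, $\|D_{j_s}\cdots D_{j_1}R\|^2$ is the mean of a statistic that follows the palindrome $j_1\cdots j_s\cdots j_1$. It is a relative of the $iijii$ statistic of~\cite{GMM25a}, which also estimates a square. Our updates need not fall in a short window in which the neighbors stay fixed, and this is why the degree plays no role.

\medskip
\noindent\textbf{Hiding a Function from Single Flips.} For the lower bounds, we store each input bit of a secret function in the magnetization of a large block of spins. This alone does not hide the function. Thermal fluctuations of size $1/\poly(n)$ reveal its derivatives, and therefore its relevant variables. We use a polynomial extension that is flat to order $k$ at every corner of the cube and still has degree $O(k)$. Each update then reveals only $n^{-\Omega(k)}$ beyond the value of the function. If the blocks never flip, this gives the reduction from SPN.

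\medskip
\noindent\textbf{Making the Hard Model Mix.} In a rapidly mixing model the stored bits must move, and reversibility lets the learner watch the chain back up and try a nearby input. Every available move must therefore lead to an unrelated input. We arrange this with a tree of juntas in the style of~\cite{GGM86,DN02}, where the output at each node is the input to its children. The tree stays pseudorandom when all its intermediate values are visible. The chain diffuses among the leaves, computing and erasing these values as in Bennett's Brownian computer~\cite{Ben82}.

We first describe this computation as a Gibbs measure on a torus. We then represent angles by rings of spins with couplings proportional to the cosine of the angular distance, as in ring attractor networks~\cite{BBS95}. The phase of a ring rotates freely, so macroscopic quantities can change without crossing an energy barrier. Building the rings from nearly critical clusters brings the Dobrushin norm down to $1+\eta$. We bound the relaxation time by a Hubbard--Stratonovich decomposition, following the method of Bauerschmidt and Bodineau~\cite{BB19}.

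\section{Preliminaries}

\paragraph{Notation.} For $f=\sum_S\widehat f(S)x^S$ on $\{\pm1\}^n$, let $\|f\|_1=\sum_S|\widehat f(S)|$, and let $\partial_if$ be the derivative of the multilinear expansion. Hamiltonians are considered modulo constants. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Note that $\E[x_i\mid x_{-i}]=\tanh\partial_i\psi(x)$.

\subsection{Continuous-Time Glauber Dynamics}

Each site has an independent Poisson clock of rate one. When it rings, the site is resampled from its conditional law. As in~\cite{BGS18,GMM25a}, the learner sees the trajectory $(X^t)$ and all update times.

Let $E_jf=\E[f\mid x_{-j}]$, which is an orthogonal projection. Put $\cL=\sum_j(I-E_j)$. The transition operator is $H_t=e^{-t\cL}$. The relaxation time is the least $\trel$ such that, for every $f$,
\[
\Var f\le\trel\,\langle f,\cL f\rangle=\trel\sum_j\E\Var(f\mid x_{-j}).
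\]
Thus $\|H_tf-\E f\|\le e^{-t/\trel}\|f\|$.

\begin{fact}[{\cite[Theorem 20.6]{LP17}}]\label{fact:mix}
From any initial state, the law of $X^t$ is within $\delta$ of $\mu$ in total variation once $t\ge\trel\log(1/(\delta\min_x\mu(x)))$. For width $\lambda$, we have $\min_x\mu(x)\ge e^{-(2\lambda+1)n}$.
\end{fact}

\begin{fact}[{\cite[Theorem 2.1]{Wu06}}]\label{fact:dob}
Let $c_{ij}$ be the largest change in $\Pr(x_i=1\mid x_{-i})$ caused by flipping $x_j$. If the matrix $(c_{ij})$ has spectral radius $r<1$, then $\trel\le1/(1-r)$.
\end{fact}

Since $c_{ij}\le\sum_{S\ni i,j}|\widehat\psi(S)|$ for $j\ne i$, Fact~\ref{fact:dob} gives $\trel\le1/(1-\beta(\psi))$ whenever $\beta(\psi)<1$.

\subsection{The Learning Problem and Hardness Assumptions}

\begin{definition}
An algorithm \emph{$\eps$-learns} a class of MRFs if, for every model in the class, with probability at least $2/3$ it outputs a circuit computing a function $\phi$ with $\Var_\mu(\psi-\phi)\le\eps$. Its running time includes the number of updates that it observes. A learner \emph{with restarts} may at any time request a new trajectory started from an independent sample of $\mu$.
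\end{definition}

In both assumptions below, $c_0>0$ is an absolute constant, $k$ is any sufficiently large constant, and $m\to\infty$. The secret $T$ is a uniformly random tuple of $k$ distinct elements of $[m]$.

\begin{assumption}[Sparse parity with noise]\label{as:spn}
Circuits of size $m^{c_0k}$ cannot distinguish, with advantage $1/3$, independent samples of the law proportional to $\exp(\prod_{i\in T}\sigma_i)$ on $\{\pm1\}^m$ from uniform samples.
\end{assumption}

\begin{assumption}[Pseudorandom juntas]\label{as:junta}
There is a predicate $P:\{\pm1\}^k\to\{\pm1\}$ such that circuits of size $m^{c_0k}$ cannot distinguish, with advantage $1/3$, independent examples $(\sigma,P(\sigma_T))$ with uniform $\sigma\in\{\pm1\}^m$ from uniform samples of $\{\pm1\}^{m+1}$.
\end{assumption}

Assumption~\ref{as:spn} is SPN at noise rate $1/(1+e^2)$, with the label treated as a coordinate. Assumption~\ref{as:junta} is the quantitative form of a conjecture of Blum, Furst, Kearns, and Lipton~\cite{BFKL93}, whose candidate is the product of a parity and a majority on disjoint variables. The best known algorithms for learning juntas take time $m^{\Theta(k)}$~\cite{MOS04,Val15}.

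In either problem, an advantage $\delta$ can be amplified to $1/3$. Run the distinguisher on $O(\delta^{-2})$ batches, each with its coordinates permuted independently at random, and threshold the average.

\subsection{Poincar\'e Inequalities}

A law on a torus or a Euclidean domain has \emph{Poincar\'e constant} $C$ if $\Var f\le C\,\E|\nabla f|^2$ for all $f$. We use three standard facts. A product law has the largest constant of its factors. A $K$-Lipschitz map multiplies the constant by at most $K^2$. Multiplying the density by a function with values in $[1/K,K]$ multiplies the constant by at most $K^2$. The first and third facts also hold for $\trel$.

Call a density $p$ on an interval \emph{$s$-stiff at $t_0$} if, for every $t$, the mass beyond $t$ on the side away from $t_0$ is at most $s\,p(t)$. The following tools are also standard, and we prove them in Appendix~\ref{app}.

\begin{lemma}\label{lem:tools}
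\begin{enumerate}
\item[(a)] An $s$-stiff law has Poincar\'e constant $4s^2$ and satisfies $\Pr(|t-t_0|>u)\le e^{-u/s}$. The density proportional to $e^{K\cos t}$ on $[-\pi,\pi]$ is $O(K^{-1/2})$-stiff at $0$.
\item[(b)] If $\nu$ has Poincar\'e constant $C$ and $C|\nabla F|^2\le1$ everywhere, then the law proportional to $e^F\nu$ has Poincar\'e constant $4C$.
\item[(c)] Let $(a,b)$ have density proportional to $e^{H(a,b)}$, where $a$ is a continuous variable. Suppose that the marginal of $a$ has Poincar\'e constant $C$, and that $\sum_l\Var(\partial_{a_l}H\mid a)\le I$ for every $a$. Then
\[
\Var f\le(1+2CI)\,\E\Var(f\mid a)+2C\,\E|\nabla_af|^2 .
\]
\end{enumerate}
\end{lemma}

\section{Efficient Learning from the Relaxation Time}\label{sec:upper}

In this section the algorithm knows bounds $k\ge2$, $\lambda\ge1$, and $\tau\ge1$ on the order, width, and relaxation time. All implicit constants are absolute. By Fact~\ref{fact:mix}, we may cut one trajectory into pieces separated by gaps of length $O(\tau(\lambda n+\log(1/\delta')))$ and couple the pieces with independent stationary trajectories. The coupling fails with probability at most $\delta'$ per piece. We therefore assume access to independent stationary trajectories.

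\subsection{Removing One Index at a Time}

Fix a horizon $L\ge\tau$, and define
\[
G=\int_0^LH_t\,dt,\qquad D_j=x_j(I-E_j)G,
\]
where $x_j$ acts by multiplication. For a function $R$ and a sequence $J=(j_1,\dots,j_s)$, write $R_J=D_{j_s}\cdots D_{j_1}R$. For the empty sequence, $R_J=R$.

\begin{lemma}\label{lem:peel}
For every function $f$ and every $S\subseteq[n]$,
\begin{gather}
\sum_{j=1}^n\|D_jf\|^2\le\tau\|f\|^2,\label{eq:mass}\\
\Big|\langle f,x^S\rangle-\E[f]\,\E[x^S]-\sum_{j\in S}\langle D_jf,x^{S\setminus j}\rangle\Big|\le e^{-L/\tau}\|f\|.\label{eq:peel}
\end{gather}
\end{lemma}

\begin{proof}
Each $I-E_j$ is an orthogonal projection, so the left side of \eqref{eq:mass} equals $\langle f,G\cL Gf\rangle$. The operator $G\cL G$ kills constants. On an eigenfunction of $\cL$ with eigenvalue $\omega\ge1/\tau$, it acts as $(1-e^{-L\omega})^2/\omega\le\tau$. This proves \eqref{eq:mass}.

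Next, $\cL G=I-H_L$, and $(I-E_j)x^S=0$ for $j\notin S$. Hence
\[
\langle f,x^S\rangle-\langle H_Lf,x^S\rangle=\sum_{j\in S}\langle(I-E_j)Gf,x^S\rangle=\sum_{j\in S}\langle D_jf,x^{S\setminus j}\rangle .
\]
Now use $\|H_Lf-\E f\|\le e^{-L/\tau}\|f\|$.
\end{proof}

\subsection{Palindromic Statistics}

The operators $D_j$ depend on the unknown model. The norms $\|R_J\|$ can nevertheless be read from the trajectory.

\begin{lemma}\label{lem:stat}
Let $|R|\le M$, and let $J=(j_1,\dots,j_s)$ with $1\le s\le k$. From a stationary trajectory of length $2kL$ and two evaluations of $R$, one can compute a random variable with mean $\|R_J\|^2$ and second moment at most $M^4(kL)^{O(k)}$.
\end{lemma}

\begin{proof}
We have $D_j^*=G(I-E_j)x_j$ and $D_j^*D_j=G(I-E_j)G$. Let $(i_1,\dots,i_{2s-1})$ be the palindrome $(j_1,\dots,j_s,\dots,j_1)$. Then
\[
\|R_J\|^2=\langle R,\;GA_1GA_2\cdots GA_{2s-1}GR\rangle,\qquad A_p=u_p(I-E_{i_p})v_p,
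\]
where $(u_p,v_p)$ equals $(1,x_{i_p})$ for $p<s$, $(1,1)$ for $p=s$, and $(x_{i_p},1)$ for $p>s$.

Let $N_j$ be the counting measure of the update times of site $j$. These updates occur at rate one and apply $E_j$. Thus, for all functions $u,g$ and every initial state $x$,
\[
\E_x\int_{(0,L]}u(X^{t-})\,g(X^t)\,\big(dt-N_j(dt)\big)=\big(G\,u\,(I-E_j)\,g\big)(x).
\]
Apply this identity from the inside out, using the strong Markov property at the update times. It shows that $\|R_J\|^2$ is the expectation of
\begin{equation}\label{eq:stat}
R(X^0)\int R(X^{t_{2s}})\,dt_{2s}\prod_{p=1}^{2s-1}u_p(X^{t_p-})\,v_p(X^{t_p})\,\big(dt_p-N_{i_p}(dt_p)\big),
\end{equation}
where the integral is over $0<t_p-t_{p-1}\le L$ for $1\le p\le 2s$, with $t_0=0$.

We evaluate \eqref{eq:stat} without bias by choosing the times in order. For each $p<2s$, toss a fair coin. On heads, choose $t_p$ uniformly in $(t_{p-1},t_{p-1}+L]$ and assign weight $2L$. On tails, choose $t_p$ uniformly among the updates of $i_p$ in that interval, and assign weight $-2$ times their number; if there are none, return $0$. Choose $t_{2s}$ uniformly, with weight $L$. Return the integrand times the product of the weights.

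Every weight is at most $2\max(L,N)$ in absolute value, where $N$ is the number of updates of sites in $J$ during $[0,2kL]$. This is a Poisson variable of mean at most $2k^2L$, so $\E N^{4k}\le(kL)^{O(k)}$.
\end{proof}

\subsection{The Sieve}

Given functions $Y_1,\dots,Y_n$, define
\begin{equation}\label{eq:F}
F(S)=\sum_{i\in S}\langle Y_i,x^{S\setminus i}\rangle,\qquad 1\le|S|\le k .
\end{equation}
These will be the coordinates of the negative gradient of our loss. Put $C_k=2(5k)^k$.

\begin{proposition}\label{prop:sieve}
Suppose that we can evaluate $Y_1,\dots,Y_n$, and that $|Y_i|\le M$, where $M\geq1$. Given $\theta,\delta\in(0,1/2)$, one can compute a list of sets of size at most $k$ with the following property, with probability at least $1-\delta$: if $\max_S|F(S)|\ge\theta$, then some listed set $T$ has $|F(T)|\ge\theta/C_k$. The running time and the number of evaluations are $(k\tau)^{O(k)}\poly(nM/\theta)\log(1/\delta)$.
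\end{proposition}

\begin{proof}
Define $L$ and $\zeta$ by
\[
e^{-L/\tau}Mk^{k+1}\tau^k=\frac{\theta}{10C_k},\qquad \zeta=\tau^{-k}\Big(\frac{\theta}{C_k\,k!}\Big)^2 .
\]
Since $(\log u)^p\le p^pu$ for $u\ge1$, we have $(kL)^{O(k)}\le(k\tau)^{O(k)}\poly(M/\theta)$.

\emph{The search.} For each $i$, put $R=Y_i$ and retain the empty sequence. Whenever a sequence $J$ of length less than $k-1$ is retained, consider every extension $J'$ by one index outside $J\cup\{i\}$. Estimate $\|R_{J'}\|^2$ to within $\zeta/4$, using Lemma~\ref{lem:stat} and a median of means, and retain $J'$ if the estimate is at least $3\zeta/4$. List the set $\{i\}\cup J$ for every retained $J$.

Suppose that all estimates are accurate. By \eqref{eq:mass}, at most $2\tau^kM^2/\zeta$ sequences of each length are retained for each $i$, which gives the time bound. If $|\E R_J|\ge\theta/(C_kk!)$, then \eqref{eq:mass} also shows that every prefix $J'$ of $J$ has $\|R_{J'}\|^2\ge\zeta$. Every such $J$ is therefore retained.

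\emph{Correctness.} For a nonempty set $T$, let $a(T)$ be the sum of $\E(Y_i)_J$ over all $i\in T$ and all orderings $J$ of $T\setminus i$. Iterating \eqref{eq:peel} gives, for every $|S|\le k$,
\begin{equation}\label{eq:triangular}
\Big|F(S)-\sum_{\emptyset\ne T\subseteq S}a(T)\,\E[x^{S\setminus T}]\Big|\le\frac{\theta}{10C_k}.
\end{equation}
Indeed, there are at most $k^{k+1}$ error terms, and each is at most $e^{-L/\tau}M\tau^{k}$.

Suppose that $|F(S)|\ge\theta$. Choose a nonempty $T\subseteq S$ that maximizes $(4k)^{-|T|}|a(T)|$. The sum in \eqref{eq:triangular} is then at most $(1+4k)^k|a(T)|\le C_k|a(T)|/2$ in absolute value, so $|a(T)|\ge1.9\,\theta/C_k$. Since $a(T)$ has at most $k!$ summands, $T$ is listed. The choice of $T$ also gives
\[
\sum_{\emptyset\ne T'\subsetneq T}|a(T')|\le\Big(\big(1+\tfrac1{4k}\big)^k-1\Big)|a(T)|\le0.3\,|a(T)| .
\]
Applying \eqref{eq:triangular} to $T$ yields $|F(T)|\ge0.7|a(T)|-\theta/(10C_k)\ge\theta/C_k$.
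\end{proof}

\subsection{Final Algorithm and Guarantees}

\begin{theorem}\label{thm:upper}
Let $\mu$ have order at most $k$, width at most $\lambda$, and $\trel\le\tau$. Given one trajectory with an arbitrary initial state and $\eps,\delta\in(0,1/2)$, there is an algorithm that runs in time $(k\tau)^{O(k)}\poly(ne^\lambda/\eps,\log(1/\delta))$ and outputs a polynomial $\phi$ of degree at most $k$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\sum_{i=1}^n\|\partial_i\psi-\partial_i\phi\|^2\le\eps .
\end{equation}
In particular, $\Var_\mu(\psi-\phi)\le\tau\eps$.
\end{theorem}

\begin{proof}
Put $\kappa=\cosh^{-2}\lambda\ge e^{-2\lambda}$. Let $g$ equal $\tanh$ on $[-\lambda,\lambda]$, and extend it linearly with slope $\kappa$, so that $\kappa\le g'\le1$. We minimize the convex loss
\[
\cP(\phi)=\sum_i\E\Big[\int_0^{\partial_i\phi(x)}g(u)\,du-x_i\,\partial_i\phi(x)\Big].
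\]
This is the negative log-pseudolikelihood, modified to grow quadratically. Since $\E[x_i\mid x_{-i}]=g(\partial_i\psi)$, Taylor's theorem gives
\begin{equation}\label{eq:bregman}
\frac\kappa2\sum_i\|\partial_i\psi-\partial_i\phi\|^2\le\cP(\phi)-\cP(\psi)\le\frac12\sum_i\|\partial_i\psi-\partial_i\phi\|^2 .
\end{equation}
Let $Y_i=x_i-g(\partial_i\phi)$, and define $F$ by \eqref{eq:F}. The first derivative of $\cP$ in the coordinate $\widehat\phi(S)$ is $-F(S)$, and the second derivative is at most $k$. Let
\[
s(\phi)=\sum_SF(S)\widehat\phi(S)=\sum_i\langle Y_i,\partial_i\phi\rangle .
\]
Both $F(S)$ and $s(\phi)$ are means of known bounded functions, so they can be estimated from samples. Set
\[
\eps_1=\frac{\kappa\eps}4,\qquad\theta=\frac{\eps_1}{n\lambda},\qquad\theta_1=\frac{\theta}{C_k},\qquad M=\frac{2n\lambda^2}{\theta_1}.
\]
Start from $\phi=0$ and repeat the following round.
\begin{enumerate}
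\item Run Proposition~\ref{prop:sieve} with threshold $\theta$ and bound $M+1$. Estimate $F(T)$ to within $\theta_1/4$ for every listed $T$. If some estimate is at least $3\theta_1/4$ in absolute value, move $\widehat\phi(T)$ by $\theta_1/(2k)$ in the direction of its sign.
\item Otherwise, estimate $s(\phi)$ to within $\eps_1/4$. If the estimate is below $-3\eps_1/4$, multiply $\phi$ by $1-\eps_1/(2nM^2)$.
\item Otherwise, output $\phi$.
\end{enumerate}

Suppose that all subroutines succeed. By \eqref{eq:bregman}, the initial excess loss is at most $n\lambda^2/2$. A move of the first kind has $|F(T)|\ge\theta_1/2$ and lowers $\cP$ by at least $\theta_1^2/(8k)$. While $\|\phi\|_1\le M$, we have
\[
\cP((1-t)\phi)\le\cP(\phi)+t\,s(\phi)+t^2nM^2/2 ,
\]
so a move of the second kind lowers $\cP$ by at least $\eps_1^2/(8nM^2)$. By induction, the loss never increases, there are at most $4kn\lambda^2/\theta_1^2$ moves of the first kind, and $\|\phi\|_1\le M$ throughout. In particular $|Y_i|\le M+1$. The number of rounds is $\poly(knM/\eps_1)$. This gives the time bound, and a union bound gives the success probability.

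At termination, $\max_S|F(S)|<\theta$ and $s(\phi)\ge-\eps_1$. By convexity and $\|\psi\|_1\le n\lambda$,
\[
\cP(\phi)-\cP(\psi)\le\sum_SF(S)\widehat\psi(S)-s(\phi)\le\theta n\lambda+\eps_1=\kappa\eps/2 .
\]
Now \eqref{eq:bregman} gives \eqref{eq:goal}. The last claim follows from the Poincar\'e inequality, since $\Var(f\mid x_{-i})\le(\partial_if)^2$.
\end{proof}

Replacing $\eps$ by $\eps/\tau$ proves Theorem~\ref{thm:intro-upper}. Fact~\ref{fact:dob} then gives the first part of Corollary~\ref{cor:transition}.

\begin{remark}
The relative entropy between spins with means $\tanh u$ and $\tanh v$ is at most $(u-v)^2/2$. Hence, if both chains start from $\mu$, \eqref{eq:goal} bounds the relative entropy between the true and learned trajectories on $[0,t]$ by $t\eps/2$. Take $t$ to be the mixing time in Fact~\ref{fact:mix}. By the inequalities of Pinsker and Markov, for most initial states $x\sim\mu$ the learned chain run from $x$ for time $t$ samples $\mu$ to within $O(\sqrt{t\eps})+\delta$ in total variation.
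\end{remark}

\begin{remark}\label{rem:stat}
One can replace the sieve by estimating every $F(S)$ from a common sample. This takes time $n^{O(k)}$, but it needs a trajectory of length only $\poly(nk\tau e^\lambda/\eps)$.
\end{remark}

\section{Lower Bounds from Noisy Parity}\label{sec:spn}

In this section and the next, $k$ and $\eta$ are fixed and $m\to\infty$. Implicit constants may depend on $k$ and $\eta$, but \emph{the exponent in $\poly(m)$ is always absolute}. We use $k$ for the arity of the secret function and construct MRFs of order at most $9k$, which affects only the constant $c$ in the theorems. The reductions handle real numbers to $O(\log m)$ bits, enough to make the error in each step smaller than $m^{-k}$.

\begin{lemma}[Flat extensions]\label{lem:flat}
For every $P:\{\pm1\}^k\to\{\pm1\}$ there is a polynomial $P^\flat$ on $\R^k$ of degree at most $3k-2$ such that
\[
|P^\flat(u)-P(\sigma)|=O(\delta^k)\qquad\text{whenever }\sigma\in\{\pm1\}^k\text{ and }\|u-\sigma\|_\infty\le\delta\le1/4 .
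\]
\end{lemma}

\begin{proof}
Put $w_j=u_j^2-1=O(\delta)$. Then $\sigma_j=u_j(1+w_j)^{-1/2}$, so
\[
P(\sigma)=\sum_S\widehat P(S)\,u^S\prod_{j\in S}(1+w_j)^{-1/2}.
\]
Replace each product by its Taylor polynomial in $w$ of \emph{total} degree $k-1$.
\end{proof}

\begin{theorem}\label{thm:spn}
Under Assumption~\ref{as:spn}, there is $c>0$ such that the following holds for every $\eta>0$ and all large $k$. No learner with restarts and running time $n^{ck}$ can $\frac1{100}$-learn the MRFs of order at most $k$ with $\lambda(\psi),\beta(\psi)\le1+\eta$.
\end{theorem}

\begin{proof}
Take $m$ blocks of $N=2m^3+1$ spins. Let $M_j$ be the average spin in block $j$, and let $\sigma_j$ be its sign. Put $b=1+\eta/2$, and let $m_*>0$ solve $m_*=\tanh(bm_*)$. With $P$ the parity function, define
\[
\psi_0=\frac{bN}2\sum_jM_j^2,\qquad\psi=\psi_0+P^\flat\big((M_j/m_*)_{j\in T}\big).
\]
Both have order at most $3k$, and width and Dobrushin norm at most $b+O(1/N)$.

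Call $x$ \emph{good} if $|M_j/m_*-\sigma_j|\le1/m$ for all $j$. The Curie--Weiss free energy has two nondegenerate minima, at $\pm m_*$. By Stirling's formula, $x$ is therefore good with probability $1-e^{-\Omega(m)}$ under $\psi_0$. The same holds under $\psi$, because $\psi-\psi_0=O(1)$. On good configurations, Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:spn}
\psi=\psi_0+P(\sigma_T)+O(m^{-k}).
\end{equation}

To answer a restart, take a sample $\sigma$ from the distinguishing problem and draw the blocks from $\psi_0$ conditioned on these signs. Then run the dynamics of $\psi_0$. For uniform $\sigma$, this simulates the model $\psi_0$. For planted $\sigma$, \eqref{eq:spn} shows that it simulates the model $\psi$ with error $O(m^{-k})$ per restart and per update. Here we use that a stationary configuration and all its neighbors are good, and have the same signs, except with probability $e^{-\Omega(m)}$. For small $c$ we have $n^{ck}\le m^{k/2}$, so the total error is $o(1)$.

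Let $\phi$ be the learner's output, and put $g=\phi-\psi_0$. Estimate $p=\Pr(|g(x)-g(x')|\ge1)$ for two fresh samples $x,x'$. Suppose that the learner succeeds. In the uniform case, $p\le0.02$ by Chebyshev's inequality. In the planted case, the two parities differ with probability more than $0.2$, while the two values of $\phi-\psi$ differ by at least $1/2$ with probability at most $0.08$. Thus $p\ge0.12-o(1)$. This gives a distinguisher of constant advantage and size $\poly(m)\,n^{O(ck)}$, which contradicts Assumption~\ref{as:spn} for small $c$ and large $k$.
\end{proof}

\section{Lower Bounds for Rapidly Mixing Models}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:junta}, there is $c>0$ such that the following holds. For every $\eta>0$, every $\xi\in(0,1]$, and all large $k$, there is $\eps>0$ such that no learner with restarts and running time $n^{c\xi k}$ can $\eps$-learn the MRFs of order at most $k$ with
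\[
\lambda(\psi),\ \beta(\psi)\le1+\eta\qquad\text{and}\qquad\trel\le n^\xi .
\]
\end{theorem}

We construct the model in Sections~\ref{sec:tree}--\ref{sec:spins}, bound its relaxation time in Section~\ref{sec:gap}, and give the reduction in Section~\ref{sec:reduction}.

\subsection{A Pseudorandom Tree}\label{sec:tree}

Let $P$ be the predicate of Assumption~\ref{as:junta}. Draw independent secret tuples $T_0$ and $T_{\ell,a,j}$, for $\ell\in[k]$ and $a,j\in[m]$, which we call \emph{keys}. Attach a vector $\sigma^w\in\{\pm1\}^m$ to each word $w$ of length at most $k$ over $[m]$, and a \emph{label} $y^w$ to each word of length $k$, as follows. The root vector $\sigma^\emptyset$ is uniform, and
\[
\sigma^{wa}_j=P\big(\sigma^w_{T_{|w|+1,a,j}}\big),\qquad y^w=P\big(\sigma^w_{T_0}\big).
\]
The \emph{tree oracle} answers queries for any $\sigma^w$ or $y^w$. The \emph{random oracle} answers the same queries from a table of independent uniform bits.

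\begin{lemma}\label{lem:tree}
Under Assumption~\ref{as:junta}, there is an absolute constant $c_1>0$ such that, for large $k$, circuits of size $m^{c_1k}$ distinguish the two oracles with advantage $o(1)$.
\end{lemma}

\begin{proof}
Order the $km^2+1$ keys by level, with $T_0$ last. In the $h$th hybrid, replace all outputs of the first $h$ keys by independent uniform bits. Two consecutive hybrids differ in one key, and in both of them the input vectors to that key are independent and uniform. We can therefore supply each input vector, together with the output of that key, from a fresh example when it is first needed. The rest of the oracle is simulated directly. A constant advantage gives advantage $\Omega(m^{-2})$ for some hybrid, which we amplify at cost $\poly(m)$.
\end{proof}

\subsection{A Gibbs Measure on the Torus}\label{sec:torus}

Angles lie in $\R/2\pi\mathbb Z$ and are represented in $[-\pi,\pi)$. Fix smooth functions $h_1,\dots,h_{2k+1}:\R\to[0,1]$ that are supported in $(-\frac12,\frac12)$, equal $1$ on $[-\frac14,\frac14]$, and satisfy $h_p=1$ on the support of $h_{p+1}$. Fix a smooth function $s$ on the circle that equals $\pm1$ within distance $\frac12$ of $\pm1$. We choose all of these to be efficiently computable. For an angle $\alpha$ and $a\in[m]$, let $[\alpha]_a$ be $m$ times the representative of $\alpha-2\pi a/m$.

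The system has \emph{address} angles $\alpha_1,\dots,\alpha_k$, a \emph{clock} angle $\gamma$, and \emph{data} angles $\theta_{\ell,j}$ for $0\le\ell\le k$ and $j\in[m]$. Write $\theta=(\theta_v)_{v\in V}$ for the vector of all these angles, so that $|V|=O(m)$. For $\ell\in[k]$, put
\begin{gather*}
t_{\ell,a}=h_{2\ell}(k\gamma)\,h_2([\alpha_\ell]_a),\qquad
\tilde t_{\ell,a}=h_{2\ell-1}(k\gamma)\,h_1([\alpha_\ell]_a),\\
b_{\ell,a,j}=P^\flat\big((s(\theta_{\ell-1,i}))_{i\in T_{\ell,a,j}}\big).
\end{gather*}
Note that $\tilde t_{\ell,a}=1$ wherever $t_{\ell,a}\ne0$. For fixed $\ell$, the functions $\tilde t_{\ell,a}$ have disjoint supports. Every angle other than an address has a \emph{target}:
\[
f_\gamma=1-\frac1k\sum_{\ell,a}h_3([\alpha_\ell]_a),\qquad
f_{0,j}=\sigma^\emptyset_j,\qquad
f_{\ell,j}=\sum_at_{\ell,a}\,b_{\ell,a,j}\quad(\ell\ge1).
\]
In words, the clock can approach $0$ only after each address has settled on a letter. As it does so, the levels of the tree are computed one after another. Define
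\[
U(\theta)=-m\sum_v\cos(\theta_v-f_v),\qquad\nu\propto e^{-U},
\]
where the sum omits the addresses. Each target depends only on earlier angles. Under $\nu$, the addresses and the \emph{errors} $\theta_v-f_v$ are therefore independent. The addresses are uniform, and each error has density proportional to $e^{m\cos t}$. Call $\theta$ \emph{accurate} if all errors are at most $1/(2k)$ in absolute value.

\begin{lemma}\label{lem:torus}
\begin{enumerate}
\item[(a)] The law $\nu$ has Poincar\'e constant $\poly(m)$.
\item[(b)] Suppose that $\theta$ is accurate and $h_{2\ell-1}(k\gamma)\ne0$ for some $1\le\ell\le k+1$. Then for every $l\in[k]$ there is a unique $a_l$ with $h_1([\alpha_l]_{a_l})\ne0$. Moreover, $s(\theta_{\ell-1,j})=\sigma_j^{a_1\cdots a_{\ell-1}}$ for all $j$.
\end{enumerate}
\end{lemma}

In case (b), we call $w=a_1\cdots a_k$ the \emph{word} of $\theta$.

\begin{proof}
(a) By Lemma~\ref{lem:tools}(a), the joint law of the addresses and errors has Poincar\'e constant $O(1)$. At every point, at most one summand of $f_{\ell,j}$ is nonzero. So in the supremum norm, $f_{\ell,j}$ is $O(m)$-Lipschitz in the addresses, and $O(1)$-Lipschitz in the clock and in the previous level. The target $f_\gamma$ is $O(m)$-Lipschitz. By induction over the $k$ levels, $\theta$ is an $O(m)$-Lipschitz function of the addresses and errors in the supremum norm. It is therefore $O(m^{3/2})$-Lipschitz in the Euclidean norm.

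(b) We have $|\gamma|<1/(2k)$, so $f_\gamma<1/k$. This forces $h_3([\alpha_l]_{a_l})>0$ for some $a_l$, for every $l$, and hence $h_2([\alpha_l]_{a_l})=1$. Uniqueness follows from disjointness of supports. For $1\le l<\ell$ we also have $h_{2l}(k\gamma)=1$, so $f_{l,j}=b_{l,a_l,j}$. Since $P^\flat=P$ on the cube and all errors are at most $\frac12$, induction on $l$ gives $s(\theta_{l,j})=f_{l,j}=\sigma_j^{a_1\cdots a_l}$ for $0\le l<\ell$.
\end{proof}

\subsection{From Angles to Spins}\label{sec:spins}

\paragraph{A polynomial of low degree.} Let $D=m^5$. For each $v\in V$ and $1\le r\le D$, introduce a complex variable $z_{v,r}$, which will be close to $e^{\ii r\theta_v}$. There are $O(m^6)$ indices $u=(v,r)$. Put $z_{v,0}=1$ and $z_{v,-r}=\overline{z_{v,r}}$. By a polynomial in $z$ we mean a polynomial in these variables and their conjugates. Its \emph{weight} is the sum of the absolute values of its coefficients.

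Call a function $f$ of at most $k+3$ angles \emph{tame} if its Fourier coefficients satisfy
\[
\sum_{\mathbf r}|\widehat f(\mathbf r)|=O(1),\qquad\sum_{\|\mathbf r\|_\infty>D}|\widehat f(\mathbf r)|=O(m/D).
\]
Its \emph{lift} is $f^\sharp(z)=\sum_{\|\mathbf r\|_\infty\le D}\widehat f(\mathbf r)\prod_vz_{v,r_v}$. The lift is real if $f$ is real, it has weight $O(1)$, and its degree is at most the number of angles on which $f$ depends. If $|z_{v,r}-e^{\ii r\theta_v}|\le\delta\le1$ for all $v,r$, then
\begin{equation}\label{eq:lift}
f^\sharp(z)=f(\theta)+O(\delta+m^{-4}).
\end{equation}

A smooth function that does not depend on $m$ is tame, and it remains tame if some addresses $\alpha$ are replaced by $m\alpha$. Suppose next that $F(\theta',t)$ is smooth, independent of $m$, and supported in $|t|<\frac12$. Then $F(\theta',[\alpha]_a)$ is tame, since integration by parts bounds its Fourier coefficients by
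\[
O\Big(m^{-1}(1+|r_\alpha|/m)^{-2}\prod_{v\ne\alpha}(1+|r_v|)^{-2}\Big).
\]
Every function that we lift below is of one of these types.

Because at most one $t_{\ell,a}$ is nonzero,
\[
-\cos(\theta_{\ell,j}-f_{\ell,j})=-\cos\theta_{\ell,j}+\sum_a\Phi(\theta_{\ell,j},t_{\ell,a},b_{\ell,a,j}),\qquad\Phi(\omega,t,b)=\cos\omega-\cos(\omega-tb).
\]
Interpolating at $b=\pm1$ gives
\[
\Phi=\Phi_0+b\,\Phi_1+(1-b^2)\Phi_2,\qquad\Phi_0=\cos\omega\,(1-\cos t),\quad\Phi_1=-\sin\omega\sin t,
\]
where $\Phi_2(\omega,t,b)$ is smooth. All three functions vanish at $t=0$. For each triple $(\ell,a,j)$, regard them as functions of the angles, and put
\[
B_{\ell,a,j}(z)=P^\flat\big((s(\theta_{\ell-1,i})^\sharp)_{i\in T_{\ell,a,j}}\big).
\]
Obtain a polynomial $\widetilde U(z)$ from $U$ by replacing each term $\Phi$ with
\begin{equation}\label{eq:gate}
(\tilde t_{\ell,a}^{\,\sharp})^k\Big(\Phi_0^\sharp+B_{\ell,a,j}\Phi_1^\sharp+(1-B_{\ell,a,j}^2)\Phi_2^\sharp\Big),
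\end{equation}
and replacing each remaining cosine with its lift. The keys enter \eqref{eq:gate} only through $B_{\ell,a,j}$ and $\Phi_2^\sharp$.

The degree of $\widetilde U$ is at most $2k+2(3k-2)+(k+3)\le9k$, and its weight is $O(m^3)$. Since $\tilde t_{\ell,a}^{\,k}\Phi=\Phi$, equation \eqref{eq:lift} with $\delta=0$ gives
\begin{equation}\label{eq:approx}
\widetilde U\big((e^{\ii r\theta_v})_{v,r}\big)=U(\theta)+O(1/m)\qquad\text{for every }\theta .
\end{equation}
Finally, we add terms that tie the harmonics together:
\[
W(z)=m^{20}\sum_{v\in V}\sum_{r=2}^D\operatorname{Re}\big(\overline{z_{v,r}}\,z_{v,r-1}\,z_{v,1}\big)-\widetilde U(z).
\]
This polynomial has degree at most $9k$ and weight $O(m^{26})$.

\paragraph{Clusters.} A \emph{cluster} consists of $q$ spins with sum $\Sigma$ and Hamiltonian $\Sigma^2/(2q)$. Its Dobrushin norm is $1-1/q$. For an isolated cluster, $\E\Sigma^2/q\to\infty$ as $q\to\infty$. Indeed, by the central limit theorem, the binomial law of $\Sigma/\sqrt q$ multiplied by $e^{\Sigma^2/2q}$ converges on bounded intervals to a multiple of Lebesgue measure. Fix a constant $q$ with $3q/\E\Sigma^2\le\eta/2$. Put
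\[
X=\Sigma/\sqrt{\E\Sigma^2},\qquad\Lambda(t)=\log\E e^{tX},
\]
with expectations taken in the isolated cluster. The function $\Lambda'$ is odd, bounded, and increasing, and $\Lambda''(0)=1$. It is concave on $[0,\infty)$ by the GHS inequality~\cite{GHS70}, which states that the magnetization of a pairwise ferromagnet is concave in a nonnegative uniform field. Define
\[
\Gamma(\rho)=\frac{\rho^2}6-\int_{-\pi}^\pi\Lambda(\rho\cos\omega)\frac{d\omega}{2\pi},\qquad
A(\rho)=\int_{-\pi}^\pi\Lambda'(\rho\cos\omega)\cos\omega\,\frac{d\omega}{2\pi}.
\]
On $[0,\infty)$, the function $A$ is bounded, increasing, and concave, with $A(0)=0$ and $A'(0)=\frac12$. Thus $\Gamma'(\rho)=\rho/3-A(\rho)$ is convex and has a unique positive zero $\rho_*$.

\paragraph{Rings.} Let $N=m^{70}$ and $\omega_i=2\pi i/N$. For each index $u=(v,r)$, take a \emph{ring} of $N$ clusters with normalized sums $X_{u,1},\dots,X_{u,N}$, and set
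\[
Z_u(x)=\frac1N\sum_{i=1}^NX_{u,i}\,e^{\ii\omega_i},\qquad z_u(x)=Z_u(x)/A(\rho_*).
\]
Add one \emph{label spin} $x_0$, and put $B_0=P^\flat((s(\theta_{k,i})^\sharp)_{i\in T_0})$. The hard model is
\begin{equation}\label{eq:model}
\psi(x)=\sum_{\text{clusters}}\frac{\Sigma^2}{2q}+\frac{3N}2\sum_u|Z_u|^2+W(z)+c_*\,x_0\,\big(h_{2k+1}(k\gamma)^\sharp\big)^kB_0 ,
\end{equation}
where all polynomials are evaluated at $z=z(x)$.

\begin{lemma}\label{lem:norms}
For a small enough constant $c_*>0$, the model \eqref{eq:model} has $\poly(m)$ spins, order at most $9k$, and $\lambda(\psi),\beta(\psi)\le1+\eta$. Its last term is bounded by $1$, and $\|\partial_iW(z(x))\|_1=O(m^{26}/N)$ for every spin $i$.
\end{lemma}

\begin{proof}
Each $z_u$ is a linear form in $qN$ spins with coefficients $O(1/N)$. Hence a polynomial $p$ in $z$ of degree at most $9k$ and weight $K$ satisfies $\|p\|_1=O(K)$ and $\|\partial_ip\|_1=O(K/N)$ as a function of the spins. This proves the claim about $W$, and it lets us choose $c_*$ so that the last term has $\ell_1$ norm at most $1/(9k)$. That choice handles the label spin. For any other spin, the first sum contributes $1-1/q$ to either norm, the second contributes at most $3q/\E\Sigma^2\le\eta/2$, and the remaining terms contribute $o(1)$.
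\end{proof}

\subsection{Bounding the Relaxation Time}\label{sec:gap}

The label term changes the density by a bounded factor. We therefore delete it, together with $x_0$, until the end of this subsection.

We use the Gaussian identity
\[
e^{3N|Z|^2/2}\propto\int_{\mathbb C}\exp\big(-N|\zeta|^2/6+N\operatorname{Re}(\overline\zeta Z)\big)\,d\zeta .
\]
Apply it to each ring, with $\zeta_u=\rho_ue^{\ii\vartheta_u}$. The spins are then a marginal of the joint law $\Pi$ of $(\vartheta,\rho,x)$ whose density is proportional to
\begin{equation}\label{eq:joint}
\exp\Big(W(z(x))+\sum_{\text{clusters}}\frac{\Sigma^2}{2q}\Big)\prod_u\rho_u\exp\Big(-\frac{N\rho_u^2}6+\sum_i\rho_u\cos(\omega_i-\vartheta_u)X_{u,i}\Big).
\end{equation}
Change coordinates on the torus by
\[
\theta_v=\vartheta_{v,1},\qquad d_{v,r}=\vartheta_{v,r}-\vartheta_{v,r-1}-\vartheta_{v,1}\quad(r\ge2),
\]
so that $\vartheta_{v,r}=r\theta_v+d_{v,2}+\dots+d_{v,r}$. This map preserves volume, and both it and its inverse are $\poly(m)$-Lipschitz.

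We compare $\Pi$ with a \emph{reference law} $\Pi_0$. Under $\Pi_0$, the vector $\theta$ has law $\nu$, each $d_u$ has density proportional to $e^{m^{20}\cos t}$, and each $\rho_u$ has density proportional to $\rho e^{-N\Gamma(\rho)}$. These variables are independent. Given them, the clusters are independent, and cluster $(u,i)$ has the law of an isolated cluster tilted by $\exp(\rho_u\cos(\omega_i-\vartheta_u)X_{u,i})$. We write $\E_0$ for expectation under $\Pi_0$.

Say that a random variable $Y$ has \emph{scale} $s$ if $\E e^{|Y|/s}\le2$. The least scale is a norm, so scales add under sums.

\begin{lemma}\label{lem:ring}
The density proportional to $\rho e^{-N\Gamma(\rho)}$ is $O(N^{-1/2})$-stiff at $\rho_*$. Under $\Pi_0$, conditionally on any $\vartheta$, the variables $\rho_u-\rho_*$ and $z_u-e^{\ii\vartheta_u}$ have scale $O(N^{-1/2})$.
\end{lemma}

\begin{proof}
The convex function $\Gamma'$ vanishes at $0$ and $\rho_*$ and is negative between them. So for some constant $c'>0$, we have $\Gamma'(t)\ge c'(t-\rho_*)$ for $t\ge\rho_*$, and $-\Gamma'(t)\ge c'\min(t,\rho_*-t)$ for $t\le\rho_*$. From any point, moving a further distance $t$ away from $\rho_*$ therefore increases $\Gamma$ by at least $c't^2/4$. It multiplies the factor $\rho$ by at most $1+t/\rho_*$. Integrating over $t$ proves stiffness, and Lemma~\ref{lem:tools}(a) gives the scale of $\rho_u-\rho_*$.

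The function $\omega\mapsto\Lambda'(\rho\cos\omega)e^{\ii\omega}$ has total variation $O(1)$, uniformly in $\rho$. Comparing a Riemann sum with its integral gives
\[
\E_0[Z_u\mid\rho,\vartheta]=A(\rho_u)e^{\ii\vartheta_u}+O(1/N).
\]
By Hoeffding's inequality, the deviation of $Z_u$ from this mean has scale $O(N^{-1/2})$. The claim about $z_u$ follows because $A$ is Lipschitz.
\end{proof}

Let $\err(\rho,\vartheta)$ be the difference between $\sum_i\Lambda(\rho\cos(\omega_i-\vartheta))$ and $N$ times the average of $\Lambda(\rho\cos\omega)$ over the circle. The total variation bound above gives $\partial_\rho\err=O(1)$. The trapezoid rule for a smooth periodic function gives $\err(\rho_*,\vartheta)=O(1/N)$. Dividing \eqref{eq:joint} by the density of $\Pi_0$, we find that $d\Pi/d\Pi_0\propto e^{\Delta_1+\Delta_2}$, where
\[
\Delta_1=U(\theta)-\widetilde U(e^{\ii\vartheta}),\qquad
\Delta_2=W(z(x))-W(e^{\ii\vartheta})+\sum_u\err(\rho_u,\vartheta_u).
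\]

\begin{lemma}\label{lem:compare}
We have $\E_0[e^{2|\Delta_1|}\mid\theta]=O(1)$ and $\E_0[e^{2|\Delta_2|}\mid\vartheta]=O(1)$, uniformly. In particular, $\chi^2(\Pi\,\|\,\Pi_0)$ and $\chi^2(\Pi_0\,\|\,\Pi)$ are $O(1)$.
\end{lemma}

\begin{proof}
The weight of $\widetilde U$ gives $\partial\Delta_1/\partial d_u=O(m^3)$. Together with \eqref{eq:approx}, this yields
\[
|\Delta_1|\le1+O(m^3)\sum_u|d_u| .
\]
There are $O(m^6)$ summands, each of scale $O(m^{-10})$, so the last term has scale $O(1/m)$. Similarly, $|z_u|=O(1)$ always, so the weight of $W$ gives
\[
|\Delta_2|\le1+O(m^{26})\sum_u\big(|z_u-e^{\ii\vartheta_u}|+|\rho_u-\rho_*|\big).
\]
By Lemma~\ref{lem:ring}, the last term has scale $O(m^{26+6-35})$. This proves the two conditional bounds. Since $\Delta_1$ is a function of $\vartheta$, they give $\E_0e^{2|\Delta_1+\Delta_2|}=O(1)$, which bounds both divergences.
\end{proof}

\begin{proposition}\label{prop:gap}
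For every choice of the keys and of $\sigma^\emptyset$, the model \eqref{eq:model} has $\trel\le\poly(m)$.
\end{proposition}

\begin{proof}
\emph{Angles.} Let $\Pi_1$ be the law of $\vartheta$ with density proportional to $e^{\Delta_1}$ relative to $\Pi_0$. Equivalently, its density on the torus is proportional to $\exp W(e^{\ii\vartheta})$. By Lemma~\ref{lem:compare}, the density of its $\theta$-marginal is within constant factors of that of $\nu$. This marginal therefore has Poincar\'e constant $\poly(m)$, by Lemma~\ref{lem:torus}(a).

Given $\theta$, the law of $d$ is a product law with Poincar\'e constant $O(m^{-20})$, tilted by $e^{\Delta_1}$. Since $|\nabla_d\Delta_1|^2=O(m^{12})$, Lemma~\ref{lem:tools}(b) applies. Now Lemma~\ref{lem:tools}(c), with $a=\theta$ and $I=\poly(m)$, shows that $\Pi_1$ has Poincar\'e constant $\poly(m)$. By Lemma~\ref{lem:compare}, the $\vartheta$-marginal of $\Pi$ is within constant factors of $\Pi_1$, so it has the same property.

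Let $f$ be a function of the spins. The derivative in $\vartheta_u$ of the logarithm of \eqref{eq:joint} is $O(N\rho_u)$. Lemmas~\ref{lem:ring} and~\ref{lem:compare} and the Cauchy--Schwarz inequality give $\E_\Pi[\rho_u^2\mid\vartheta]=O(1)$. So Lemma~\ref{lem:tools}(c), with $a=\vartheta$, gives
\begin{equation}\label{eq:g1}
\Var_\Pi f\le\poly(m)\,\E_\Pi\Var(f\mid\vartheta).
\end{equation}

\emph{Radii.} Given $\vartheta$, the law of $\rho$ under $\Pi$ is a product law with Poincar\'e constant $O(1/N)$, tilted by $e^F$, where
\[
F(\rho)=\sum_u\err(\rho_u,\vartheta_u)+\log\E_0[e^{W(z(x))}\mid\rho,\vartheta].
\]
The derivative of the last term in $\rho_u$ equals
\[
\sum_{i=1}^N\cos(\omega_i-\vartheta_u)\big(\E_\Pi[X_{u,i}\mid\rho,\vartheta]-\E_0[X_{u,i}\mid\rho,\vartheta]\big).
\]
By Lemma~\ref{lem:norms}, $W$ varies by $O(m^{26}/N)$ when one cluster changes. Conditioning on all other clusters shows that each difference of means is $O(m^{26}/N)$. Hence $|\nabla F|^2=O(m^{58})=o(N)$, and Lemma~\ref{lem:tools}(b) applies.

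The derivative in $\rho_u$ of the logarithm of \eqref{eq:joint} is a function of $\rho_u$ plus a term of size $O(N)$. Applying Lemma~\ref{lem:tools}(c) conditionally on $\vartheta$, with $a=\rho$, we obtain
\begin{equation}\label{eq:g2}
\E_\Pi\Var(f\mid\vartheta)\le\poly(m)\,\E_\Pi\Var(f\mid\rho,\vartheta).
\end{equation}

\emph{Spins.} Given $(\rho,\vartheta)$, the spins form an MRF with Dobrushin norm at most $1-1/q+o(1)$. By Fact~\ref{fact:dob}, and because conditioning reduces variance on average,
\begin{equation}\label{eq:g3}
\E_\Pi\Var(f\mid\rho,\vartheta)\le2q\sum_i\E_\Pi\Var(f\mid x_{-i},\rho,\vartheta)\le2q\sum_i\E_\Pi\Var(f\mid x_{-i}).
\end{equation}
Combining \eqref{eq:g1}--\eqref{eq:g3} bounds the relaxation time without the label. Adding an independent spin $x_0$, and then the bounded label term, costs a constant factor.
\end{proof}

\subsection{The Reduction}\label{sec:reduction}

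Let $\mu$ be the model \eqref{eq:model}. Let $\mu_0$ be the law of the spins under $\Pi_0$, together with an independent uniform $x_0$. By Lemma~\ref{lem:compare} and the bound on the label term,
\begin{equation}\label{eq:chi}
\chi^2(\mu\,\|\,\mu_0)=O(1),\qquad\chi^2(\mu_0\,\|\,\mu)=O(1).
\end{equation}
An event of probability $p$ under either law therefore has probability $O(\sqrt p)$ under the other.

For a configuration $x$, put $\theta_v(x)=\arg z_{v,1}(x)$. Call $x$ \emph{good} if $\theta(x)$ is accurate and $|z_{v,r}(x)-e^{\ii r\theta_v(x)}|\le1/m$ for all $v,r$. Call a good configuration \emph{active} if $h_{2k+1}(k\gamma(x))=1$. By Lemma~\ref{lem:torus}(b), an active configuration has a word.

\begin{lemma}\label{lem:good}
Under $\mu$, a configuration and all its neighbors are good with probability $1-e^{-\Omega(\sqrt m)}$. Under $\mu_0$, a configuration is active with probability at least $\frac12(4\pi)^{-k}$, and it is active with any one given word with probability $O(m^{-k})$.
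\end{lemma}

\begin{proof}
Under $\Pi_0$, Lemmas~\ref{lem:tools}(a) and~\ref{lem:ring} show that the following hold with probability $1-e^{-\Omega(\sqrt m)}$. All errors of $\theta$ are at most $1/(8k)$, and all $|d_u|$ and $|z_u-e^{\ii\vartheta_u}|$ are at most $m^{-7}$. On this event $\theta(x)=\theta+O(m^{-7})$ and $|z_{v,r}-e^{\ii r\theta_v(x)}|=O(Dm^{-7})$. The targets are $O(m)$-Lipschitz, so $x$ is good. The bound passes to $\mu$ by \eqref{eq:chi}. It passes to neighbors because one flip changes $\mu(x)$ by a bounded factor.

With probability $(4\pi)^{-k}$, each $\alpha_\ell$ satisfies $|[\alpha_\ell]_a|\le\frac14$ for some $a$. Then $f_\gamma=0$, and on the event above $x$ is active. On the same event, a given word confines each uniform angle $\alpha_\ell$ to an interval of length $O(1/m)$.
\end{proof}

The next lemma says that, up to a negligible error, the dynamics depend on the keys only through the oracle.

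\begin{lemma}\label{lem:sim}
Given the tree oracle, circuits of size $\poly(m)$ that do not depend on the keys can do the following.
\begin{enumerate}
\item[(a)] For good $x$, compute $\psi(x)$ to within $O(m^{3-k})$, querying at most one label.
\item[(b)] Sample $\mu_0$ to within $O(m^{-k})$ in total variation, querying no label.
\end{enumerate}
Moreover, if $x$ is active with word $w$, then $\partial_0\psi(x)=c_*y^w+o(1)$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:lift}, every lift is within $O(1/m)$ of the corresponding function of $\theta(x)$. Consider a term \eqref{eq:gate}. If $\tilde t_{\ell,a}$ vanishes at $\theta(x)$, then the first factor is $O(m^{-k})$, and we drop the term. Otherwise, Lemma~\ref{lem:torus}(b) shows that $a=a_\ell$, and that the arguments of $P^\flat$ are within $O(1/m)$ of the corresponding entries of $\sigma^{a_1\cdots a_{\ell-1}}$. By Lemma~\ref{lem:flat},
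\[
B_{\ell,a,j}=\sigma_j^{a_1\cdots a_\ell}+O(m^{-k}),\qquad1-B_{\ell,a,j}^2=O(m^{-k}).
\]
We replace $B_{\ell,a,j}$ by this oracle bit and drop the part containing $\Phi_2^\sharp$. In the same way, we drop the label term if $h_{2k+1}(k\gamma(x))=0$, and otherwise we replace $B_0$ by $y^w$. This also proves the last claim of the lemma. There are $O(m^2)$ terms, each with coefficient at most $m$, so the total error is $O(m^{3-k})$.

What remains involves no keys. The lift of $\cos(\gamma-f_\gamma)$ is the real part of a product of $k+1$ lifts of functions of one angle. Every other remaining lift involves at most three angles and has $O(D^3)$ terms. These $\poly(m)$ Fourier coefficients can be hard-wired, for both possible values of each $\sigma^\emptyset_j$.

(b) Draw the addresses, the errors, $d$, and $\rho$ from their one-dimensional laws by rejection sampling. Abort if some error exceeds $1/(2k)$, which has probability $e^{-\Omega(\sqrt m)}$. Compute $\theta$ level by level. The value $b_{\ell,a,j}$ is needed only when $t_{\ell,a}\ne0$, and then it is an oracle bit by Lemma~\ref{lem:torus}(b). Finally, sample the clusters independently.
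\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:norms} and Proposition~\ref{prop:gap}, there is an absolute constant $C$ such that, for large $m$, the model has at most $m^C$ spins and $\trel\le m^C$. Add independent uniform spins until there are $n=\lceil m^{C/\xi}\rceil$ in total. The resulting model has the required width, Dobrushin norm, and relaxation time. The added spins can be simulated directly, so we ignore them.

Suppose that a learner runs in time $Q=n^{c\xi k}=O(m^{cCk})$, and take $k$ large enough that $Q\ge n$. We build a distinguisher that contradicts Lemma~\ref{lem:tree}.

\emph{Simulating the learner's data.} To answer a restart, draw a configuration using Lemma~\ref{lem:sim}(b), and run the dynamics for time $m^Ck\log m$ before showing it to the learner. Carry out each update by applying the circuit of Lemma~\ref{lem:sim}(a) to its two possible outcomes. Stop if the total number of updates exceeds $Qm^{2C+1}$, which has probability $o(1)$. For small $c$ and large $k$, this number is at most $m^{k/2}$.

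Suppose that the oracle is the tree oracle. By \eqref{eq:chi} and the spectral gap, the exact chain started from $\mu_0$ is within $O(m^{-k})$ of $\mu$ after the waiting period. By \eqref{eq:chi} and Lemma~\ref{lem:good}, each of its updates involves only good configurations, except with probability $e^{-\Omega(\sqrt m)}$. Each such update is simulated with error $O(m^{3-k})$. The learner's entire view is therefore within $o(1)$ of its correct law.

\emph{The test.} Let $\phi$ be the learner's output. Draw one more configuration $x$ using Lemma~\ref{lem:sim}(b), with no waiting period. Check that $h_{2k+1}(k\gamma(x))=1$ and that the addresses of $x$ define a word $w$. If so, query $y^w$, and accept exactly when $y^w\partial_0\phi(x)>0$. Otherwise, accept with probability $\frac12$.

With the random oracle, at most $2m^{k/2}$ labels were queried during the simulation. The address rings of the test point are generated without using the oracle, so each word has probability $O(m^{-k})$, as in Lemma~\ref{lem:good}. With probability $1-o(1)$, the test therefore does not use a previously queried label. An unqueried label is independent of $\partial_0\phi(x)$. The acceptance probability is thus $\frac12\pm o(1)$.

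With the tree oracle, the learner succeeds with probability at least $\frac23-o(1)$. Since $|\partial_0\psi|\le1$, success implies
\begin{equation}\label{eq:onespin}
\cosh^{-2}(1)\,\|\partial_0\psi-\partial_0\phi\|^2\le\E\Var(\psi-\phi\mid x_{-0})\le\Var_\mu(\psi-\phi)\le\eps .
\end{equation}
By the last claim of Lemma~\ref{lem:sim}, the event that $x$ is active and $y^w\partial_0\phi(x)\le0$ then has probability $O(\eps)$ under $\mu$. By \eqref{eq:chi}, it has probability $O(\sqrt\eps)$ under $\mu_0$. Let $p\ge\frac12(4\pi)^{-k}$ be the $\mu_0$-probability of being active, and choose $\eps=\eps(k,\eta)$ so that this bound is at most $p/10$. Under $\mu_0$, the check made by the test agrees with being active except with probability $o(1)$. The acceptance probability is therefore at least
\[
\frac{1-p}2+\frac23\cdot\frac{9p}{10}-o(1)=\frac12+\frac p{10}-o(1).
\]
The distinguisher has constant advantage and size $\poly(m)\,Q^{O(1)}$, with absolute exponents. For small $c$ and large $k$ this is at most $m^{c_1k}$, a contradiction.
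\end{proof}

This proves Theorem~\ref{thm:intro-lower} and, with Fact~\ref{fact:mix}, the second part of Corollary~\ref{cor:transition}. The proof uses $\phi$ only through the sign of $\partial_0\phi$. The lower bound therefore also applies to estimating the conditional law of one specified spin, and to finding a Hamiltonian whose Gibbs measure is close to $\mu$ in total variation.

\section{Conclusion}

For MRFs of bounded width, the cost of higher-order interactions in learning from dynamics is $\tau^{\Theta(k)}$, where the upper bound is unconditional and the lower bound assumes that juntas are pseudorandom. Dynamics remove the $n^{\Omega(k)}$ barrier throughout the Dobrushin regime. Immediately beyond it they do not, even when the chain mixes in polynomial time.

We leave three questions open. First, can the lower bound for rapidly mixing models be based on SPN alone? Our construction needs a deterministic secret function, since a reversible chain can revisit an input and average away fresh noise. Second, what happens at $\beta(\psi)=1$ exactly? Third, our statistic uses updates that leave the spin unchanged, and we do not know whether the guarantee of Theorem~\ref{thm:upper} can be achieved from the flips alone.

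\appendix

\section{Proofs of the Poincar\'e Estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
(a) For $t\ge t_0$, let $T(t)$ be the mass to the right of $t$. Then $T'=-p\le-T/s$, so $T(t_0+u)\le T(t_0)e^{-u/s}$. If $f(t_0)=0$, integration by parts gives
\[
\int_{t\ge t_0}f^2p=2\int_{t\ge t_0}ff'\,T\le2s\int_{t\ge t_0}|ff'|\,p .
\]
By the Cauchy--Schwarz inequality, $\int_{t\ge t_0}f^2p\le4s^2\int_{t\ge t_0}(f')^2p$. The same bounds hold to the left of $t_0$. Adding them proves the first two claims.

For the last claim, suppose that $0\le t\le t+u\le\pi$. Then
\[
\cos t-\cos(t+u)=2\sin(t+u/2)\sin(u/2)\ge2\sin^2(u/2)\ge2u^2/\pi^2 .
\]
The ratio of the mass beyond $t$ to the density at $t$ is therefore at most $\int_0^\infty e^{-2Ku^2/\pi^2}du=O(K^{-1/2})$. The density is even, so the same holds for $t\le0$.

(b) Subtract a constant from $f$ so that $\int fe^{F/2}d\nu=0$. The Poincar\'e inequality for $fe^{F/2}$ gives
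\[
\int f^2e^F\,d\nu\le C\int\big|\nabla f+\tfrac12f\nabla F\big|^2e^F\,d\nu\le2C\int|\nabla f|^2e^F\,d\nu+\frac12\int f^2e^F\,d\nu .
\]
Rearrange, and use that the variance is at most the second moment.

(c) Let $g(a)=\E[f\mid a]$. Then $\partial_{a_l}g=\E[\partial_{a_l}f\mid a]+\operatorname{Cov}(f,\partial_{a_l}H\mid a)$. By the Cauchy--Schwarz inequality,
\[
|\nabla g|^2\le2\,\E\big[|\nabla_af|^2\mid a\big]+2I\Var(f\mid a).
\]
Substitute this into $\Var f=\E\Var(f\mid a)+\Var g\le\E\Var(f\mid a)+C\,\E|\nabla g|^2$.
\end{proof}

\end{document}
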